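# Sampling with Proximal Steps: The Condition Number Survives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much exact proximal steps of arbitrary size can speed up sampling from $\nu\propto e^{-f}$ on $\mathbb R^n$, where $f$ is $\alpha$-strongly convex with $L$-Lipschitz gradient and $M$-Lipschitz Hessian. For Gaussians, such steps make the dependence on $L/\alpha$ logarithmic. We prove that in general every algorithm needs $\Omega(\sqrt{\min\{n,\kappa_*\}})$ of them, where $\kappa_*=\min\{L,(nM^2)^{1/3}\}/\alpha$. The bound holds for any total variation error bounded away from one, even if exact Newton steps are also allowed. We also give a reduction to gradient-based sampling in this model. Together the two results show that $M\asymp\alpha^{3/2}/\sqrt n$ is the threshold above which ill-conditioning has a polynomial cost.

## 1 Introduction

Implicit steps are the standard remedy for ill-conditioning. In convex optimization the remedy is complete: one sufficiently long proximal step minimizes the objective to any accuracy. In this paper we ask how much of this carries over to sampling.

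The *Proximal Langevin Algorithm (PLA)* for $\nu\propto e^{-f}$ iterates
$$x_{k+1}=\mathrm{prox}_{\epsilon f}(x_k+\sqrt{2\epsilon}\,z_k),\qquad \mathrm{prox}_{\epsilon f}(z)=\arg\min_x\Big\{f(x)+\frac{\|x-z\|^2}{2\epsilon}\Big\},$$
with independent standard Gaussians $z_k$. It goes back to Pereyra [2] and Bernton [3]. Wibisono [1] analyzed it under a log-Sobolev inequality (LSI) with constant $\alpha$, for $f$ with $L$-Lipschitz gradient and $M$-Lipschitz Hessian. He showed that it reaches KL error $\delta$ in
$$\tilde O\left(\frac{n^{1/2}(L^{3/2}+nM)}{\alpha^{3/2}\delta^{1/2}}\right)$$
steps. He also observed that for convex $f$ the step is defined for every $\epsilon>0$. His guarantee, however, uses only $\epsilon\le\frac1{8L}$, where explicit methods are stable too. This suggests a question:

*If we may take exact proximal steps of any size, and combine them in any way, can we remove the polynomial dependence on $L$ and $M$?*

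For $M=0$ we can. Gaussians require $\Omega(\min\{n,\sqrt{L/\alpha}\})$ gradient queries [4], but only polylogarithmically many proximal steps (Example 1). Our main result shows that a very small third derivative destroys this advantage.

Let $\mathcal F_n(\alpha,L,M)$ be the class of $f\in C^2(\mathbb R^n)$ such that $\alpha I\preceq\nabla^2f\preceq LI$, the Hessian is $M$-Lipschitz in operator norm, $f(0)=0$, and $\nabla f(0)=0$. All these targets satisfy LSI with constant $\alpha$. Define
$$\kappa_*=\frac{\min\{L,\ (nM^2)^{1/3}\}}{\alpha}.$$
A *query* is a gradient evaluation, a proximal step, a Hessian-vector product, or a Newton step; see Section 2.1.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. Suppose $\min\{n,\kappa_*\}\ge1/c$. If an algorithm makes at most $k$ queries, and its output law $\rho$ satisfies $\mathrm{TV}(\rho,\nu)\le1-\eta$ for every $f\in\mathcal F_n(\alpha,L,M)$, then*
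$$k\ge c\sqrt{\min\{n,\kappa_*\}}.$$

In particular, if $n\ge L/\alpha$ and $M\ge L^{3/2}/\sqrt n$, then $\Omega(\sqrt{L/\alpha})$ proximal steps are necessary. The required third derivative tends to zero as the dimension grows.

Our second result (Theorem 2) goes the other way. At constant accuracy, implicit steps reduce the problem to gradient-based sampling with condition number $O(1+M\sqrt n/\alpha^{3/2})$, with overhead $O(\log(2L/\alpha))$. Combined with the recent sampler of [5], this identifies the threshold $M\asymp\alpha^{3/2}/\sqrt n$ (Corollary 2).

| Targets | Method | Queries at constant accuracy |
|---|---|---|
| $\mathcal F_n(\alpha,L,M)$ | PLA [1] | $\tilde O\big(n^{1/2}(L^{3/2}+nM)/\alpha^{3/2}\big)$ |
| $M=0$ | any gradient method [4] | $\Omega(\min\{n,\sqrt{L/\alpha}\})$ |
| $M=0$ | proximal steps (Example 1) | $O(\log n\,\log(nL/\alpha))$ |
| $M\le c\,\alpha^{3/2}/\sqrt n$ | Corollary 2 | $O(n^{\gamma}\log(2L/\alpha))$ for any $\gamma>0$ |
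| $\mathcal F_n(\alpha,L,M)$ | any method (Theorem 1) | $\Omega(\sqrt{\min\{n,\kappa_*\}})$ |

*Table 1: Complexity of sampling with explicit and implicit steps.*

Implicit Langevin schemes with large steps are studied in [6, 7], and sampling by perturbed optimization in [8]. Theorem 1 limits all methods of this kind that reach $f$ through our four queries. Talwar [9] separates sampling from optimization for non-convex functions. Woodworth and Srebro [10] prove proximal lower bounds for minimizing a sum when only the summands have proximal oracles. Here the oracle acts on all of $f$.

For gradient queries, the Gaussian lower bounds of Chewi et al. [4] were sharpened in [11]. Further lower bounds, at constant condition number and under LSI, appear in [12]. From a warm start, $\tilde O(\sqrt{L/\alpha}\,n^{1/4})$ gradient queries suffice in expectation [13].

Since Gaussians are easy for the proximal oracle, we need different hard instances. We hide an ill-conditioned Gaussian in a *marginal* of $\nu$, where its curvature comes entirely from the entropy of the remaining coordinates. This is the effect behind the Fixman potential [14]. Implicit integrators are known to miss such effective forces in stiff stochastic systems [15]. We arrange for every proximal step, at every step size, to miss this curvature.

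We then follow [4], which builds on [16], in reducing from the estimation of $\|A^{-1}\|_{\mathrm{HS}}$ for a Gaussian matrix $A$. Versions of that problem with products by both $A$ and $A^\top$ are treated in [17, 18]. Those arguments use the fact that the unseen part of $A$ remains Gaussian, which fails after an exact proximal step. We compute the posterior by the coarea formula and analyze it by integration by parts. Integration by parts on affine slices of a matrix prior is also used in [19], for linear measurements.

Section 2 describes the model and the hard family, and derives Theorem 1 from four lemmas. Section 3 states the upper bound. Section 4 recalls standard tools, Sections 5 and 6 contain the remaining proofs, and Section 7 lists what is left open.

## 2 Oracle model and main result

### 2.1 Explicit and implicit queries

An algorithm knows $n,\alpha,L,M$, has a random seed, and may perform any measurable computation on exact real numbers. It accesses $f$ through four types of query, where $s\ge0$ is arbitrary:

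1. *Gradient:* given $x$, return $f(x)$ and $\nabla f(x)$.
2. *Proximal:* given $(s,z)$, return the solution $x$ of $sx+\nabla f(x)=z$.
3. *Hessian:* given $(x,v)$, return $\nabla^2f(x)v$.
4. *Newton:* given $(x,s,v)$, return $(sI+\nabla^2f(x))^{-1}v$.

The proximal query $(1/\epsilon,z/\epsilon)$ returns $\mathrm{prox}_{\epsilon f}(z)$. With $s=0$ it minimizes a linear tilt of $f$. Newton queries give the derivatives of the proximal maps.

**Example 1 (Gaussian targets).** Let $f(x)=\frac12\langle x,Hx\rangle$, so that $\mathrm{prox}_{tf}(z)=(I+tH)^{-1}z$. The matrix $(I+tH)^{-2}$ is the diffusion matrix of the interpolation of PLA in [1], and
$$\int_0^\infty(I+tH)^{-2}dt=H^{-1}.$$
For $t_i=e^{ih}$ and independent standard Gaussians $z_i$, the covariance of $\sum_i\sqrt{ht_i}\,\mathrm{prox}_{t_if}(z_i)$ is the trapezoidal rule for this integral in the variable $\log t$. This rule converges exponentially in $1/h$ [20]. So $O(\log\frac n\delta\,\log\frac{nL}{\alpha\delta})$ terms give relative covariance error $O(\delta/\sqrt n)$, and hence total variation error $O(\delta)$.

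**Example 2 (Curvature that minimization misses).** For $u>-1$ and $y\in\mathbb R^m$, consider the jointly convex function $\phi(u,y)=\frac{\|y\|^2}{2(1+u)}$. Then
$$\min_y\{\phi(u,y)-\langle q,y\rangle\}=-\frac{1+u}2\|q\|^2,\qquad -\log\int e^{-\phi(u,y)}dy=-\frac m2\log(1+u)+\text{const}.$$
The first expression is affine in $u$ for every tilt $q$. The second has curvature $m/2$ at $u=0$.

### 2.2 The hard family

We build a smooth matrix version of Example 2. Let $n=d+m$ with $m\ge\max\{d^2,100\}$, and let $\frac1m\le a\le\frac12$.

By Lemma 7 below, there is a linear map $\Lambda$ from $\mathbb R^d$ to the symmetric $m\times m$ matrices such that the nonzero eigenvalues of $\Lambda(u)$ come in pairs $\pm h_i$ with
$$\sum_ih_i^2=\|u\|^2,\qquad\max_i|h_i|\le\frac{C_0\|u\|}{\sqrt m}.\tag{1}$$
Here $C_0$ is universal.

Fix two smooth radial functions, with profiles independent of the dimension:

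- The cutoff $\chi$ equals $1$ on $\{\|x\|\le8\}$ and $0$ on $\{\|x\|\ge9\}$.
- The wall $\vartheta$ is convex, vanishes on $\{\|x\|\le1\}$, and has radial derivative $4\|x\|-6$ on $\{\|x\|\ge2\}$. We choose it with $\nabla^2\vartheta\preceq4I$. Note that $\nabla^2\vartheta\succeq I$ on $\{\|x\|\ge2\}$.

For $u\in\mathbb R^d$ and $q\in\mathbb R^m$, let
$$b(u,q)=\frac\sigma2\,\chi\Big(\frac u{\sqrt m}\Big)\chi\Big(\frac q{\sqrt m}\Big)\langle q,\Lambda(u)q\rangle.$$
By (1), we have $b(u,q)=\sigma m\,b_0(u/\sqrt m,q/\sqrt m)$, where the derivatives of $b_0$ up to order three have universally bounded operator norms. We fix a universal $\sigma\in(0,1]$ so that
$$\|\nabla^2b\|\le\frac1{32},\qquad\|\nabla^3b\|\le\frac C{\sqrt m},\qquad\nabla^2_{uu}b(u,q)=0\ \text{ for }\|u\|\le8\sqrt m.\tag{2}$$

Let $\Omega=\{A\in\mathbb R^{d\times d}:\|A\|<4\}$. For $A\in\Omega$ and $(x,y)\in\mathbb R^d\times\mathbb R^m$, define
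$$f_A(x,y)=\theta(x)+\phi(Ax,y),$$
where
$$\theta(x)=\frac a2\|x\|^2+m\,\vartheta\Big(\frac x{\sqrt m}\Big),\qquad\phi(u,y)=\max_q\Big\{\langle q,y\rangle-\frac12\|q\|^2-b(u,q)\Big\}.$$
Let $\nu_A\propto e^{-f_A}$.

### 2.3 Analysis of the hard family

The following four lemmas are proved in Section 5. The first says that the potentials are admissible after rescaling.

**Lemma 1.** *There is a universal $C_1\ge1$ such that $f_A\in\mathcal F_n(a/2,\,C_1,\,C_1/\sqrt n)$ for all $A\in\Omega$.*

The $x$-marginal of $\nu_A$ is comparable to $\mathcal N(0,(\sigma^2A^\top A)^{-1})$, so a sample reveals the size of $A^{-1}$.

**Lemma 2.** *There is a universal $C_2$ with the following property. Let $A\in\Omega$ be invertible, $\varrho=\|A^{-1}\|_{\mathrm{HS}}/\sigma$, and $T\ge2$. If $a\varrho^2\le1$ and $2T\varrho\le\sqrt m$, then*
$$\nu_A\big(\varrho/T\le\|x\|\le T\varrho\big)\ge1-C_2/T.$$

In contrast, every query solves only a well-conditioned equation in $A$. A *contractive query* is a pair of smooth maps $X,W:\mathbb R^d\to\mathbb R^d$ such that, for every $A\in\Omega$, the system
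$$u=AX(p),\qquad p=A^\top W(u)\tag{3}$$
has exactly one solution, and this solution satisfies $\|DX(p)\|\,\|DW(u)\|\le\frac1{32}$. The *answer* is $(u,p)$. Ordinary matrix-vector products are the case of constant $X$ and $W$.

**Lemma 3.** *Each query to $f_A$ can be answered exactly using at most two contractive queries to $A$.*

Finally, a small linear number of contractive queries cannot rule out any constant factor of enlargement of $\|A^{-1}\|_{\mathrm{HS}}$.

**Lemma 4.** *Let $A$ have independent $\mathcal N(0,1/d)$ entries, conditioned on $A\in\Omega$, and let $Z=\|A^{-1}\|_{\mathrm{HS}}/d$. Let $\mathcal T$ consist of the seed and the answers of an algorithm making $k\le d/20$ adaptive contractive queries. For every $t\ge1$, almost surely,*
$$\mathbb P(t\le Z\le2t\mid\mathcal T)\ \ge\ \frac{\mathbb P(Z\le t,\ \|A\|\le3\mid\mathcal T)}{24t^2}-\frac1{2td}.$$

### 2.4 Proof of Theorem 1

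Let $\bar\kappa=\min\{n,\kappa_*\}$. Choose $T\ge2$ with $C_2/T\le\eta/2$, and set
$$j_0=\lceil4/\eta\rceil,\qquad t_j=32\,(8T^2)^{j-1}\quad(1\le j\le j_0).$$
Take $d=\lfloor c_1\sqrt{\bar\kappa}\rfloor$, $m=n-d$, and $a=2C_1/\bar\kappa$. If $c_1$ is small and $\bar\kappa$ is large, both in terms of $\eta$ only, then the conditions of Section 2.2 hold. So do the hypotheses of Lemma 2, for every $A\in\Omega$ with $Z\le2t_{j_0}$.

Put $\lambda^2=\alpha\bar\kappa/C_1$. Then
$$\lambda^2a/2=\alpha,\qquad\lambda^2C_1\le L,\qquad\lambda^3C_1/\sqrt n\le(\alpha\bar\kappa)^{3/2}/\sqrt n\le M.$$
By Lemma 1, $f_A(\lambda\,\cdot)\in\mathcal F_n(\alpha,L,M)$. Rescaling preserves each type of query, so we obtain a $k$-query sampler for all the $\nu_A$, with error at most $1-\eta$.

The intervals
$$I_j=\Big[\frac{t_jd}{2\sigma T},\ \frac{3t_jdT}\sigma\Big]$$
are disjoint. If $t_j\le Z\le2t_j$, then Lemma 2 shows that the output $(x,y)$ has $\|x\|\in I_j$ with probability at least $\eta/2$.

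Run the sampler $r$ times independently, and let $\hat\jmath$ be the index of an interval that receives the fewest outputs. It receives at most $r\eta/4$ of them. Drawing $A$ as in Lemma 4, and applying Hoeffding's inequality conditionally on $A$, we get
$$\mathbb P(t_{\hat\jmath}\le Z\le2t_{\hat\jmath})\le e^{-r\eta^2/8}.\tag{4}$$

By Lemma 3, $\hat\jmath$ is determined by the seed and $2rk$ contractive queries. Suppose $2rk\le d/20$. Lemma 4, applied to each $t_j$, and Lemma 5(b) below then give
$$\mathbb P(t_{\hat\jmath}\le Z\le2t_{\hat\jmath})\ge\frac{\mathbb P(Z\le32,\ \|A\|\le3)}{24t_{j_0}^2}-\frac1d\ge\frac1{48t_{j_0}^2}-\frac1d.\tag{5}$$
Choose $r=r(\eta)$ with $e^{-r\eta^2/8}<1/(96t_{j_0}^2)$. For $\bar\kappa$ large we have $d\ge96t_{j_0}^2$, and (5) contradicts (4). Hence $k>d/(40r)$. ∎

The same bound holds for the other error measures used in [1]. In particular, it applies to the task of producing a warm start.

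**Corollary 1.** *With suitable constants, the conclusion of Theorem 1 holds in each of the following cases:*

1. *The KL divergence, or a Rényi divergence of order greater than one, of $\rho$ from $\nu$ is at most a fixed constant.*
2. *$W_2(\rho,\nu)\le c/\sqrt\alpha$ for a small universal $c$.*
3. *$\mathrm{TV}(\rho,\nu)\le1-\eta$, and $k$ bounds only the expected number of queries.*

*Proof.* For the first case, use $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ and the monotonicity of Rényi divergence in its order.

For the second, take $\eta=\frac12$ above. After rescaling, the error is $c\sqrt{\bar\kappa/C_1}\le d/(\sigma T)$. When $t_j\le Z\le2t_j$, the interval $I_j$ contains $[\varrho/T,T\varrho]$ with margin $16d/(\sigma T)$. So $\|x\|\in I_j$ with probability at least $\frac34-\frac1{256}\ge\eta/2$, and the proof continues unchanged.

For the third, stop after $2k/\eta$ queries. This adds at most $\eta/2$ to the error. ∎

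## 3 Sampling below the threshold

Let $\mathsf G(n,\kappa,\delta)$ be the least number of gradient queries that suffices to sample, with total variation error $\delta$, from every $C^2$ potential $g$ with $I\preceq\nabla^2g\preceq\kappa I$, $g(0)=0$, and $\nabla g(0)=0$. Our second result is a preconditioning argument, proved in Section 6.

**Theorem 2.** *There is a universal $C$ such that, for $0<\delta<\frac12$, every target in $\mathcal F_n(\alpha,L,M)$ can be sampled with total variation error $2\delta$ using at most*
$$C\log(2L/\alpha)\,\big(1+\mathsf G(n,\kappa,\delta)\big)$$
*queries, where*
$$\kappa=\frac32+\frac{CM\sqrt{n+\log(1/\delta)}}{\alpha^{3/2}}.$$

The main theorem of [5] states that $\mathsf G(n,2,\frac1{10})\le C_\gamma n^\gamma$ for every $\gamma>0$. Together with Theorems 1 and 2, this gives the following.

**Corollary 2.** *Consider sampling from $\mathcal F_n(\alpha,L,M)$ with total variation error $\frac15$. There is a universal $c>0$ such that:*

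1. *If $M\le c\,\alpha^{3/2}n^{-1/2}$, then $O_\gamma(n^\gamma\log(2L/\alpha))$ queries suffice, for every $\gamma>0$.*
2. *If $M\ge\alpha^{3/2}n^{-1/2+\gamma}$ and $L/\alpha\ge n^{2\gamma/3}$ for a fixed $\gamma\in(0,\frac32]$, then $cn^{\gamma/3}$ queries are necessary for all large $n$.*

Gradient queries alone have no such threshold, since they already need $\Omega(\min\{n,\sqrt{L/\alpha}\})$ queries at $M=0$.

## 4 A review of tools

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_{\mathrm{HS}}$ and $\|\cdot\|_*$ are the operator, Hilbert–Schmidt and nuclear norms, and $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. We write $B[v]=\langle v,Bv\rangle$, and $\partial_E$ for the derivative in direction $E$. The letter $C$ denotes a universal constant that may change between occurrences.

### 4.1 Concentration and Gaussian matrices

Let $\nu$ be $\alpha$-strongly log-concave on $\mathbb R^n$, with mode $0$. Integration by parts and the Bakry–Émery criterion [21] give
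$$\mathbb E_\nu\|x\|^2\le\frac n\alpha,\qquad\mathrm{Var}_\nu(g)\le\frac1\alpha\mathbb E_\nu\|\nabla g\|^2,\qquad\nu\big(\|x\|>\sqrt{n/\alpha}+t\big)\le e^{-\alpha t^2/2}.\tag{6}$$

For an $N\times d$ standard Gaussian matrix with $N\ge d$, the extreme singular values satisfy [22, Theorem II.13]
$$\mathbb P(s_{\max}>\sqrt N+\sqrt d+t)\le e^{-t^2/2},\qquad\mathbb P(s_{\min}<\sqrt N-\sqrt d-t)\le e^{-t^2/2}.\tag{7}$$

**Lemma 5.** *(a) If $x$ is a centered Gaussian vector with $\mathbb E\|x\|^2=\varrho^2>0$, then $\mathbb P(\|x\|\le\varrho/T)\le\sqrt e/T$.*

*(b) For $d\ge3$ and $A$ as in Lemma 4, $\mathbb P(Z\le32,\ \|A\|\le3)\ge\frac12$.*

*Proof.* (a) Let $\lambda_i$ be the covariance eigenvalues. The probability is at most
$$\sqrt e\,\mathbb Ee^{-T^2\|x\|^2/(2\varrho^2)}=\sqrt e\prod_i(1+T^2\lambda_i/\varrho^2)^{-1/2}\le\sqrt e/T.$$

(b) Conditioning on $\Omega$ only increases this probability, so we remove the conditioning. By (7), $\mathbb P(\|A\|>3)\le\frac14$.

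The reciprocal of $\|A^{-1}e_1\|$ is the distance from the first row of $A$ to the span of the others. Hence, for an independent $g\sim\mathcal N(0,I)$, rotation invariance shows that $\|A^{-1}g\|$ has the law of $\sqrt d\,\|g\|/|\xi|$, with $\xi\sim\mathcal N(0,1)$ independent of $g$. This gives $\mathbb P(\|A^{-1}g\|>8d)\le\frac18$. By (a), $\mathbb P(\|A^{-1}g\|\ge dZ/4\mid A)\ge\frac12$. Therefore $\mathbb P(Z>32)\le\frac14$. ∎

### 4.2 The coarea formula

A set is *countably $j$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^j$. We write $\mathcal H^j$ for Hausdorff measure.

**Lemma 6** ([23, Theorem 3.2.22]). *Let $\Psi$ be a smooth map from an open subset of $\mathbb R^N$ to a Euclidean space. Let $D$ be a Borel set on which its derivative has rank $j\ge1$, and suppose $\Psi(D)$ is countably $j$-rectifiable. Let $\mathrm{Jac}\,\Psi$ be the product of the nonzero singular values of the derivative. Then, for Borel $g\ge0$,*
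$$\int_Dg\,d\mathcal H^N=\int_{\Psi(D)}\int_{D\cap\Psi^{-1}(\zeta)}\frac g{\mathrm{Jac}\,\Psi}\,d\mathcal H^{N-j}\,d\mathcal H^j(\zeta).$$

In particular, conditioning a density $g$ on the value of $\Psi$ gives a density proportional to $g/\mathrm{Jac}\,\Psi$ on the fiber.

## 5 Proofs for Section 2

### 5.1 Construction of $\Lambda$

The following is a standard instance of Dvoretzky's theorem.

**Lemma 7.** *For $m\ge\max\{d,100\}$, there is a linear map $\Lambda$ satisfying (1).*

*Proof.* Let $G_1,\dots,G_d$ be independent standard Gaussian matrices of size $\lfloor m/2\rfloor\times\lceil m/2\rceil$, and let $G(u)=\sum_iu_iG_i$.

The norm of the trilinear form $\langle v,G(u)w\rangle$ is at most twice its maximum absolute value over $\frac16$-nets of the three unit spheres. Each net can be chosen with at most $13^m$ points. A union bound therefore shows that, with probability at least $\frac34$, we have $\|G(u)\|\le C\sqrt m\|u\|$ for all $u$. By (7) with $t=2$, with probability at least $\frac34$ we have $\|G(u)\|_{\mathrm{HS}}\ge m\|u\|/4$ for all $u$.

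So there is a $d$-dimensional space of matrices on which $\|\cdot\|\le C_0\|\cdot\|_{\mathrm{HS}}/\sqrt m$. Let $\tilde G$ be a linear isometry from $\mathbb R^d$ onto this space with the Hilbert–Schmidt norm, and take
$$\Lambda(u)=\begin{pmatrix}0&\tilde G(u)\\\tilde G(u)^\top&0\end{pmatrix}.\qquad∎$$

### 5.2 Proof of Lemma 1

By (2), the objective defining $\phi$ is strongly concave. Its maximizer $q=q(u,y)$ is smooth and solves $y=q+\nabla_qb(u,q)$. Moreover,
$$\nabla_y\phi=q,\qquad\nabla_u\phi=-\nabla_ub(u,q).$$
We have $q(u,0)=0$, so $f_A$ and its gradient vanish at the origin.

Let $B=I+\nabla^2_{qq}b$ and $J=D_u\nabla_qb$, both evaluated at $(u,q)$. Differentiating gives $\dot y=B\dot q+J\dot u$. Hence
$$\nabla^2f_A[(\xi,\zeta)]=\nabla^2\theta[\xi]-\nabla^2_{uu}b[A\xi]+B^{-1}[\zeta-JA\xi].\tag{8}$$

If $\|x\|\le2\sqrt m$, then $\|Ax\|\le8\sqrt m$ and the second term vanishes. Otherwise $\nabla^2\theta\succeq(1+a)I$, while the second term has magnitude at most $\frac12\|\xi\|^2$. In both cases the first two terms sum to at least $a\|\xi\|^2$. Since $B^{-1}\succeq aI$ and $\|JA\|\le\frac18$,
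$$\nabla^2f_A[(\xi,\zeta)]\ge a\Big(\|\xi\|^2+\frac12\|\zeta\|^2-\frac1{64}\|\xi\|^2\Big)\ge\frac a2\big(\|\xi\|^2+\|\zeta\|^2\big).$$

All the matrices in (8) are universally bounded. The map $q$ is $2$-Lipschitz, and $\nabla^2\theta$ and $\nabla^2b$ are $C/\sqrt m$-Lipschitz. Thus $\nabla^2f_A$ is bounded by $C$ and is $C/\sqrt m$-Lipschitz. Finally, $m\ge n/2$. ∎

### 5.3 Proof of Lemma 2

Let $\mu$ be the $x$-marginal of $\nu_A$, let $\gamma_A=\mathcal N(0,(\sigma^2A^\top A)^{-1})$, and let $\mathsf B=\{\|x\|\le\sqrt m\}$.

*Comparison on $\mathsf B$.* Fix $x\in\mathsf B$ and $u=Ax$. The matrix $\sigma\Lambda(u)=\nabla^2_{qq}b(u,0)$ has norm at most $\frac1{32}$. For $\|y\|\le7\sqrt m$, the point $q=(I+\sigma\Lambda(u))^{-1}y$ has norm less than $8\sqrt m$, so it satisfies the optimality condition. Therefore
$$\phi(u,y)=\tfrac12(I+\sigma\Lambda(u))^{-1}[y]\qquad\text{for }\|y\|\le7\sqrt m.$$

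As functions of $y\in\mathbb R^m$, both sides are $\frac{32}{33}$-strongly convex and minimized at $0$. By (6), each of the two Gibbs measures gives this ball mass at least $\frac12$. So their normalizing constants agree within a factor of $2$. The Gaussian one is
$$(2\pi)^{m/2}\prod_i(1-\sigma^2h_i^2)^{1/2}.$$

Now use (1) and the inequality $-t-t^2\le\log(1-t)\le-t$ for $0\le t\le\frac12$. On $\mathsf B$ we obtain $d\mu=c_A\,g\,d\gamma_A$ for a constant $c_A$, where
$$\frac12\exp\Big(-\frac a2\|x\|^2-\frac{C_0^2\sigma^4\|Ax\|^4}{2m}\Big)\le g(x)\le2.$$

Let $D=\{\|x\|\le2\varrho,\ \sigma^2\|Ax\|^2\le4d\}$, a subset of $\frac12\mathsf B$. Markov's inequality gives $\gamma_A(D)\ge\frac12$. Since $a\varrho^2\le1$ and $d^2\le m$, we have $g\ge\frac12e^{-2-8C_0^2}$ on $D$. Hence $c_A\le C\mu(D)$, and
$$\mu(S)\le C\mu(D)\,\gamma_A(S)\qquad\text{for all Borel }S\subset\mathsf B.\tag{9}$$
By Lemma 5(a) and Markov's inequality, the part of $\mathsf B$ where $\|x\|\notin[\varrho/T,T\varrho]$ has $\mu$-measure at most $C/T$.

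*Mass outside $\mathsf B$.* Let $\psi$ be a $2/\sqrt m$-Lipschitz function equal to $0$ on $\frac12\mathsf B$ and to $1$ outside $\mathsf B$. Since $\nu_A$ is $\frac1{2m}$-strongly log-concave, (6) and (9) give
$$\mu(D)\mu(\mathsf B^c)\le\mathrm{Var}_\mu(\psi)\le8\,\mu\big(\mathsf B\setminus\tfrac12\mathsf B\big)\le C\mu(D)/T^2.$$
So $\mu(\mathsf B^c)\le C/T^2$. ∎

### 5.4 Proof of Lemma 3

The functions $\theta$ and $\phi$ do not depend on $A$. With $u=Ax$ and $p=A^\top\nabla_u\phi(u,y)$, we have
$$f_A(x,y)=\theta(x)+\phi(u,y),\qquad\nabla f_A(x,y)=\big(\nabla\theta(x)+p,\ \nabla_y\phi(u,y)\big).$$

*Gradient queries.* Take $X\equiv x$ and $W=\nabla_u\phi(\cdot,y)$.

*Proximal queries.* Let the query be $(s,(z_1,z_2))$. Define smooth maps $X(p)$ and $y(u)$ by
$$sX+\nabla\theta(X)=z_1-p,\qquad sy+\nabla_y\phi(u,y)=z_2,$$
and set $W(u)=\nabla_u\phi(u,y(u))$. The map $(u,p)\mapsto(X(p),y(u))$ is a bijection from the solutions of (3) to the solutions of the proximal equation. By Lemma 1 there is exactly one.

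Differentiating the equation for $y(u)$ gives $s\dot y+\dot q=0$, so $\dot q=-s(I+sB)^{-1}J\dot u$. Therefore
$$DX=-(sI+\nabla^2\theta)^{-1},\qquad DW=-\nabla^2_{uu}b+sJ^\top(I+sB)^{-1}J.$$
At the solution, let $\iota=1$ if $\|x\|>2\sqrt m$, and $\iota=0$ otherwise. By (2),
$$\|DX\|\le\frac1{a+s+\iota},\qquad\|DW\|\le\frac{\iota+s}{32}.\tag{10}$$
The product is at most $\frac1{32}$ for every $s\ge0$.

*Hessian and Newton queries.* One contractive query gives $u=Ax$. Then $\nabla^2f_A(x,y)$ is the Hessian of
$$(\xi,\zeta)\mapsto\tfrac12\nabla^2\theta(x)[\xi]+\tfrac12\nabla^2\phi(u,y)[(A\xi,\zeta)],$$
in which both quadratic forms are known. The desired answer is a gradient or proximal query to this function. The constructions above now give affine maps $X,W$ with $\|DX\|\,\|DW\|\le\frac1{32}$. Since $\|A\|^2/32<1$, the system (3) has a unique solution for every matrix in $\Omega$. ∎

### 5.5 The posterior after contractive queries

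In the setting of Lemma 4, let $(X_i,W_i)$ be the queries and $(u_i,p_i)$ the answers. Put $x_i=X_i(p_i)$ and $w_i=W_i(u_i)$, and define the affine space
$$\mathcal A=\{A':A'x_i=u_i,\ A'^\top w_i=p_i\ \text{ for }1\le i\le k\}.$$

**Lemma 8.** *Given $\mathcal T$, the matrix $A$ has density proportional to $\exp(-\frac d2\|A\|^2_{\mathrm{HS}}+\ell(A))$ with respect to Lebesgue measure on $\mathcal A\cap\Omega$. The function $\ell$ depends on $\mathcal T$, is smooth on $\Omega$, and satisfies*
$$\|\nabla\ell\|\le2k,\qquad|\partial_E^2\ell|\le6k\|E\|^2_{\mathrm{HS}}.$$

*Proof.* We fix the seed and use induction on $k$, starting from $\ell=0$. Suppose the claim holds for the current space $\mathcal A$, whose direction space we call $\mathcal E$. Let $(X,W)$ be the next query.

*Fibers.* Fix a possible answer $(u,p)$, and put $x=X(p)$ and $w=W(u)$. By uniqueness in (3), the matrices that give this answer are exactly
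$$\{A\in\mathcal A\cap\Omega:Ax=u,\ A^\top w=p\}.\tag{11}$$
Since $\frac1{32}<\frac1{25}$, there is a rational $\tau>0$ with $\|\tau DX(p)\|\le\frac15$ and $\|DW(u)/\tau\|\le\frac15$. Choose the first one in a fixed enumeration. Define
$$\Gamma E=(Ex,\ E^\top w/\tau)\quad(E\in\mathcal E),\qquad K(E)=\begin{pmatrix}0&\tau E\,DX(p)\\E^\top DW(u)/\tau&0\end{pmatrix}.$$
Both linear maps depend only on the answer, and
$$\|K(E)\|\le\tfrac15\|E\|,\qquad\|K(E)\|_*\le\tfrac25\|E\|_*,\qquad\|K(E)\|^2_{\mathrm{HS}}\le\tfrac2{25}\|E\|^2_{\mathrm{HS}}.$$
In particular, $\|(I-K(A))^{-1}\|\le5$ on $\Omega$. By the implicit function theorem and uniqueness, the answer is a smooth function of $A\in\Omega$.

*Disintegration.* Partition $\mathcal A\cap\Omega$ into countably many Borel sets according to $\tau$ and $j=\mathrm{rank}\,\Gamma$. Each set is a union of fibers (11). If $j=0$, the fiber is all of $\mathcal A\cap\Omega$ and the posterior is unchanged.

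Otherwise fix one such set $D$, and let $\Psi(A)=(u,p/\tau)$. Differentiating (3) shows that the derivative of $\Psi$ along $\mathcal A$, at a point $A\in D$, is
$$(I-K(A))^{-1}\Gamma,$$
which has rank $j$. Each fiber in $D$ is a nonempty relatively open subset of an affine space of codimension $j$ in $\mathcal A$. It therefore meets one of the countably many rational $j$-planes of $\mathcal A$, in fixed affine coordinates. So $\Psi(D)$ is countably $j$-rectifiable, and Lemma 6 applies.

Let the columns of $U$ be an orthonormal basis of the range of $\Gamma$, and put $Y(A)=(I-K(A))^{-1}U$. Along the fiber, $\mathrm{Jac}\,\Psi$ is a constant multiple of $\det(Y^\top Y)^{1/2}$. Conditioning on the answer thus adds to $\ell$ the function
$$\ell_+(A)=-\tfrac12\log\det\big(Y(A)^\top Y(A)\big).$$
With the answer held fixed, this formula defines a smooth function on all of $\Omega$.

*Derivative bounds.* Let $\Pi$ be the orthogonal projection onto the range of $Y$, and let $\Xi=(I-K(A))^{-1}K(E)$. Then
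$$\partial_EY=\Xi Y,\qquad\partial_E\Xi=\Xi^2,\qquad\partial_E\Pi=(I-\Pi)\Xi\Pi+\Pi\Xi^\top(I-\Pi).$$
Hence $\partial_E\ell_+=-\mathrm{Tr}(\Pi\Xi)$, and
$$|\partial_E\ell_+|\le\|\Xi\|_*\le2\|E\|_*,\qquad|\partial^2_E\ell_+|\le3\|\Xi\|^2_{\mathrm{HS}}\le6\|E\|^2_{\mathrm{HS}}.$$
By duality, the first bound gives $\|\nabla\ell_+\|\le2$. This completes the induction. ∎

### 5.6 Proof of Lemma 4

Fix $\mathcal T$. All expectations are under the posterior of Lemma 8.

Let $P$ be the orthogonal projection onto $\mathrm{span}(u_i,w_i:i\le k)^\perp$, and $Q$ the orthogonal projection onto $\mathrm{span}(x_i:i\le k)^\perp$. Then $\mathrm{Tr}\,P\ge d-2k$. The space $\mathcal V=\{E:E=PEQ\}$ is tangent to $\mathcal A$, and $PA=PAQ$ on $\mathcal A$.

For invertible $A\in\mathcal A\cap\Omega$, define
$$N=QA^{-1}P,\qquad\beta=\|N\|_{\mathrm{HS}},\qquad F=P(\nabla\ell)Q.$$
Then
$$PAN=P,\qquad\|F\|\le2k,\qquad\partial_EN=-NEN\quad(E\in\mathcal V).\tag{12}$$

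For a vector field $V$ with values in $\mathcal V$, put
$$\mathcal DV=\mathrm{div}_{\mathcal V}V+\langle F-dA,V\rangle.$$
If $h$ is Lipschitz and compactly supported in the invertible part of $\Omega$, integration by parts gives
$$\mathbb E[h\,\mathcal DV]=-\mathbb E[\partial_Vh].\tag{13}$$

We will find a field with $\mathcal DV\le-d^2/2$. To compute divergences we use the basis $E=ee'^\top$ of $\mathcal V$. Here $e$ runs over an orthonormal basis of the range of $P$, and $e'$ over an orthonormal basis of the range of $Q$ consisting of eigenvectors of $NN^\top$.

*The main field.* Let $V_0=N^\top$. By (12), $\langle E,\partial_EV_0\rangle=-\langle e',Ne\rangle^2$ and $\langle A,V_0\rangle=\mathrm{Tr}\,P$. Therefore
$$\mathcal DV_0=-\beta^2-d\,\mathrm{Tr}\,P+\mathrm{Tr}(FN).\tag{14}$$

*The correction.* To cancel the last term, let $V_1=FNN^\top$. We have
$$\partial_EV_1=(\partial_EF)NN^\top-FNENN^\top-FNN^\top E^\top N^\top.$$
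Pairing with $E$ and summing over the basis gives
$$\mathrm{div}_{\mathcal V}V_1=\sum_{e,e'}\|N^\top e'\|^2\,\partial_E^2\ell\ -\ \beta^2\,\mathrm{Tr}(FN)-\langle FNN^\top,N^\top\rangle.$$
Also $\langle F,V_1\rangle=\|FN\|^2_{\mathrm{HS}}$, and $\langle A,V_1\rangle=\langle PAN,FN\rangle=\mathrm{Tr}(FN)$. By Lemma 8,
$$\big|\mathcal DV_1+(d+\beta^2)\,\mathrm{Tr}(FN)\big|\le\beta^2\,(6kd+2k\beta+4k^2).\tag{15}$$

Now set
$$V=V_0+\frac{V_1}{d+\beta^2}.$$
Since $\|V_1\|_{\mathrm{HS}}\le2k\beta^2$ and $|\partial_E\beta^2|\le2\beta^3\|E\|_{\mathrm{HS}}$, differentiating the denominator contributes at most $4k\beta$ to $\mathcal DV$. Combining (14) and (15), we get
$$-\mathcal DV\ge d(d-2k)+\beta^2-6kd-6k\beta-4k^2\ge d^2-8kd-13k^2\ge\frac{d^2}2,$$
where we used $k\le d/20$. Moreover,
$$\|V\|_{\mathrm{HS}}\le\beta+2k\le d(Z+1).$$

*The test function.* Take $h=h_1(Z)\,h_2(\|A\|)$. Here $h_1$ equals $1$ on $[0,t]$ and decreases linearly to $0$ at $2t$, while $h_2$ equals $1$ on $[0,3]$ and decreases linearly to $0$ at $\frac72$. Both vanish afterwards.

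On $\{Z\le2t\}$ we have $\|V\|_{\mathrm{HS}}\le3td$, and
$$|\partial_VZ|\le\frac1d\|A^{-1}VA^{-1}\|_{\mathrm{HS}}\le dZ^2\|V\|_{\mathrm{HS}}\le12t^3d^2.$$
So (13) yields
$$\frac{d^2}2\,\mathbb P(Z\le t,\ \|A\|\le3)\le12t^2d^2\,\mathbb P(t\le Z\le2t)+6td.$$
Dividing by $12t^2d^2$ proves the lemma. ∎

## 6 Proofs for Section 3

### 6.1 Proof of Theorem 2

*Truncation.* Let $H=\nabla^2f(0)$ and $R=(\sqrt n+\sqrt{2\log(1/\delta)})/\sqrt\alpha$. The remainder $r(x)=f(x)-\frac12H[x]$ satisfies $\|\nabla^ir(x)\|\le M\|x\|^{3-i}$ for $i=0,1,2$. So the Hessian of $\chi(x/R)\,r(x)$ has norm at most $C_3MR$, for a universal $C_3$. Define
$$\tilde f(x)=\tfrac12H[x]+\chi(x/R)\,r(x)+C_3MR^3\,\vartheta(x/R).$$

On $\{\|x\|\le8R\}$, this is $f$ plus a convex function. On $\{\|x\|\ge2R\}$, its Hessian is at least $H$. Thus $\tilde f$ is $\alpha$-strongly convex, and it agrees with $f$ on $\{\|x\|\le R\}$. By (6), both Gibbs measures give this ball mass at least $1-\delta$. They have the same conditional law on it, so their total variation distance is at most $\delta$.

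With $\Delta=5C_3MR$ we have $\|\nabla^2\tilde f-H\|\le\Delta$ everywhere. Hence
$$\nabla^2\tilde f\preceq H+\Delta I\preceq(1+2\Delta/\alpha)\,\nabla^2\tilde f.\tag{16}$$

*Preconditioning.* We approximate $(H+\Delta I)^{-1/2}$ by quadrature, as in [24], using
$$\lambda^{-1/2}=\frac2\pi\int_{\mathbb R}\frac{e^\tau}{\lambda+e^{2\tau}}\,d\tau.$$
The logarithm of the integrand is $1$-Lipschitz in $\tau$, and the integrand is at most $\lambda^{-1/2}e^{-|\tau-\frac12\log\lambda|}$. So a Riemann sum with a small constant mesh and $O(\log(2L/\alpha))$ nodes has relative error at most $\frac1{20}$ for all $\lambda\in[\alpha+\Delta,L+\Delta]$.

This gives a fixed symmetric matrix $S=\sum_iw_i(H+s_iI)^{-1}$, with known $w_i,s_i>0$, such that
$$0.95^2I\preceq S(H+\Delta I)S\preceq1.05^2I.$$
One product with $S$ costs $O(\log(2L/\alpha))$ Newton queries at the origin.

By (16), there is a known scalar $\omega>0$ such that $g(z)=\tilde f(\omega Sz)$ satisfies
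$$I\preceq\nabla^2g\preceq\tfrac32(1+2\Delta/\alpha)\,I\preceq\kappa I.$$
An exact gradient query to $g$ takes two products with $S$, one gradient query to $f$, and one Hessian query. Run the gradient-based sampler on $g$, and multiply its output by $\omega S$. The total error is at most $2\delta$. ∎

### 6.2 Proof of Corollary 2

For the first part, take $\delta=\frac1{10}$ in Theorem 2. If $c$ is small then $\kappa\le2$, and [5] applies. For the second part, the assumptions give $\min\{n,\kappa_*\}\ge n^{2\gamma/3}$, and Theorem 1 applies with $\eta=\frac45$. ∎

## 7 Discussion

Exact implicit steps remove the ill-conditioning of a Gaussian, but not ill-conditioning that comes from entropy. The scale $(nM^2)^{1/3}$ in $\kappa_*$ has a simple meaning for PLA. The noise in one step can change the Hessian by about $M\sqrt{n\epsilon}$. This reaches the proximal curvature $1/\epsilon$ exactly when $1/\epsilon=(nM^2)^{1/3}$.

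Our two results agree on the location of the threshold, but they do not give matching exponents above it. Theorem 1 gives $\sqrt{\kappa_*}$ for $\kappa_*\le n$, while Theorem 2 leaves a gradient problem with condition number up to order $\kappa_*^{3/2}$. We conjecture that the lower bound has the right exponent, and that matching it requires a preconditioner that moves with the sample.

Theorem 2 uses derivatives of the proximal maps at the origin. Replacing them by finite differences would require the underlying sampler to tolerate small errors. Finally, our lower bound concerns Euclidean proximal steps. It would be interesting to know whether the same dependence on $L$ and $M$ holds when the algorithm may choose the metric of each step.
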